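# Commutators and the rate of convexification of optimal control problems

Claude

*Autonomous unpublished manuscript*

We consider $m$ elliptic equations in $n$ variables with a common two-valued coefficient as the control on a cube. The cost is the squared $H^1$-distance to a smooth state $g$ produced by a smooth, strictly intermediate coefficient. We determine how fast the convexified price is approached when interfaces are penalized with weight $\varepsilon$, or when controls are constant on a cubic grid of size $\varepsilon$. Suppose that the commutators of $\nabla g^1,\dots,\nabla g^m$ span $R^n$ at some point of the cube, and let $r$ be the least length needed for this. Then both gaps have the exact order $\varepsilon^{(2r-2)/(3r-2)}$. The non-relaxable example of Raitums corresponds to $r=1$, and the Kohn–Müller exponent $2/3$ is the limit as $r\to\infty$. Every $r$ occurs, in a suitable dimension, for two elliptic equations and for one parabolic equation with time-independent controls.

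## 1. Introduction

Raitums (1994) connected the integral maximum principle with relaxability, that is, with the equality of the prices of an optimal control problem and of its convexification. His basic non-relaxable problem (Example 3.1 there) consists of $m$ equations $\operatorname{div}(2+\sigma)\nabla u^i=f^i$ in $n$ variables, with a common control $\sigma=\pm1$. The cost is $\int|\nabla u-\nabla g|^2dx$, where $g$ is the state for $\sigma=0$. The example has $m=n=2$, and the paper locates the failure of relaxability at $m\ge n$. As a statement about prices this cannot be improved, since for $m<n$ convexification gives the strong closure of the set of states. See Lihvoinen (2023) for proofs, and Zaytsev (1998) and Lihvoinen (2023) for further counterexamples with $m\ge n$.

We show that a quantitative form of the obstruction persists for $m<n$, and we find its size. Regard the gradients $\nabla g^i$ as vector fields. Let $r$ be the least integer such that their commutators of length at most $r$ span $R^n$ at some point of the design cube. For smooth data and finite $r$, the least cost of a control with interface area at most $p$ has the order $p^{-(2-2/r)}$. The penalized and the discretized prices both have the order

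$$\varepsilon^{(2r-2)/(3r-2)},\qquad\text{that is,}\qquad 1,\ \varepsilon^{1/2},\ \varepsilon^{4/7},\ \varepsilon^{3/5},\ \dots$$

No constant rank condition is imposed. For two generic smooth states in three dimensions the order is $\varepsilon^{1/2}$.

The closest quantitative results are scaling laws for microstructures with constant phases. The law $\varepsilon^{2/3}$ is due to Kohn and Müller (1994). For divergence constraints, which are the relevant ones here, see Choksi, Kohn and Otto (1999), Raiţă, Rüland and Tissot (2023) and Piemontese-Fischer (2025). Larger exponents arise from degenerate compatibility (Chan and Conti, 2015), and smaller ones from iterated lamination of more than two phases (Rüland and Tribuzio, 2023). Davoli, Deutsch, Friedrich and Stinson (2026) treat space-dependent phases in a sharp-interface regime where the admissible interfaces form a foliation. In our problem, for $1<r<\infty$, there is a compatible direction of lamination at every point, but these directions are not integrable. We know of no earlier scaling law for this situation. Discretization errors in one-dimensional design problems were estimated by Casado-Díaz, Castro, Luna-Laynez and Zuazua (2011).

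Several ingredients are borrowed. Splitting into frequency ranges is standard in the papers above, and the refinement by period halving is that of Kohn and Müller. That a mesh acts as a surface energy is known from Lorent (2009) and Rüland, Tissot, Tribuzio and Zillinger (2025). What we add is the use of a subelliptic estimate in the lower bound (Section 2) and a matching microstructure built on Carnot–Carathéodory balls (Section 3). Section 4 contains the applications to control problems.

## 2. An abstract lower bound

Let $n\ge2$ and $D=(0,1)^n$. We write $\langle\cdot,\cdot\rangle$ for the Euclidean scalar product, $e_k$ for the coordinate vectors, $\|\cdot\|$ for the norm of $L_2(R^n)$ and $\|\cdot\|_s$ for that of $H^s(R^n)$. A vector field $X$ acts on functions by $X\varphi=\langle X,\nabla\varphi\rangle$. The set of admissible controls is

$$\mathcal S\equiv\{\sigma\in L_2(R^n):\ \sigma=\pm1\text{ in }D,\ \ \sigma=0\text{ outside }D\}.$$

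By $P(\sigma)$ we denote the total variation of $\sigma$ in $D$, which is twice the interface area. If $1/\varepsilon$ is an integer, $\mathcal S_\varepsilon$ is the set of $\sigma\in\mathcal S$ that are constant on each cube of the grid $\varepsilon Z^n$.

The data are vector fields $X_1,\dots,X_m$ and a function $\theta$. We use the following assumptions.

1°. The fields $X_i$ belong to $C_0^\infty(R^n;R^n)$.

2°. The function $\theta$ belongs to $C_0^\infty(R^n)$, and $\max|\theta|<1$.

3°. Each $X_i$ is the gradient of a function $g^i\in C_0^\infty(R^n)$, and not all $X_i$ vanish identically in $D$.

Let $\sigma_0=\theta$ in $D$ and $\sigma_0=0$ outside $D$, and put

$$J(\sigma)\equiv\sum_{i=1}^m\|\operatorname{div}((\sigma-\sigma_0)X_i)\|_{-1}^2. \tag{1}$$

Positive constants $c,C$, and those in $O(\cdot)$, may depend on the data but not on controls or on the parameters $\varepsilon,\delta,p$. We write $a\asymp b$ if $cb\le a\le Cb$.

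DEFINITION 2.1 *The commutators of length 1 are the fields $X_i$. Those of length $l+1$ are the fields $[X_i,Y]$ with $Y$ of length $l$. The step $r$ is the least integer such that the commutators of length at most $r$ span $R^n$ at some point of $D$. If there is no such integer, $r=\infty$. We put*

$$\beta(r)\equiv2-\frac2r,\qquad \alpha(r)\equiv\frac{\beta(r)}{1+\beta(r)}=\frac{2r-2}{3r-2},\qquad\beta(\infty)\equiv2,\quad\alpha(\infty)\equiv\frac23.$$

DEFINITION 2.2 *The constrained, penalized and discretized prices are, respectively,*

$$G(p)\equiv\inf_{\sigma\in\mathcal S,\ P(\sigma)\le p}J(\sigma),\qquad E(\varepsilon)\equiv\inf_{\sigma\in\mathcal S}[J(\sigma)+\varepsilon P(\sigma)],\qquad F(\varepsilon)\equiv\min_{\sigma\in\mathcal S_\varepsilon}J(\sigma).$$

*In statements about $F$ the number $1/\varepsilon$ is an integer.*

We need the sharp subelliptic estimate.

LEMMA 2.1 (ROTHSCHILD, STEIN, 1976) *If the commutators of length at most $r$ span $R^n$ at every point of a closed ball $\bar B$, then*

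$$\|\varphi\|_{1/r}\le C\Big(\sum_i\|X_i\varphi\|+\|\varphi\|\Big)\qquad\forall\varphi\in C_0^\infty(B).$$

For the discretized price we use the condition

(T) there is a point of $D$ at which none of $e_1,\dots,e_n$ is orthogonal to all the $X_i$.

REMARK 2.1 If $r<\infty$, then (T) holds at some point where the commutators of length at most $r$ span $R^n$. Indeed, the points where they span form a nonempty open set. If all $\langle X_i,e_k\rangle$ vanished on an open part of it, the $k$-th components of all commutators would vanish there too, which is impossible. Thus each $k$ excludes only a relatively closed, nowhere dense subset.

THEOREM 2.1 *Assume 1°–3°, and let $1\le r\le\infty$ be the step. Then, for large $p$ and small $\varepsilon$,*

$$G(p)\ge cp^{-\beta(r)},\qquad E(\varepsilon)\ge c\varepsilon^{\alpha(r)}.$$

*If (T) holds, in particular if $r<\infty$, then also $F(\varepsilon)\ge c\varepsilon^{\alpha(r)}$.*

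PROOF. Write $\alpha=\alpha(r)$, $\beta=\beta(r)$. Choose $x_0\in D$ at which some $X_i$, say $X_1$, is nonzero. If $r<\infty$, we require that the commutators of length at most $r$ span $R^n$ at $x_0$. If (T) holds, we require that it hold at $x_0$. Let $B$ be a sufficiently small ball centred at $x_0$, and let $P_B(\sigma)$ be the total variation in $B$. We shall prove that

$$J(\sigma)\ge c\,(1+P_B(\sigma))^{-\beta}. \tag{2}$$

Fix $\sigma\in\mathcal S$ with $P_B(\sigma)<\infty$, and put $J=J(\sigma)$, $p_B=1+P_B(\sigma)$, $\mu=\sigma-\sigma_0$. Then $1-\max|\theta|\le|\mu|\le2$ in $D$.

*Step 1. Weak smallness of $\mu$.* We claim that for every $\gamma>0$ there is $C_\gamma$ such that

$$\Big|\int\mu\varphi\,dx\Big|\le C_\gamma\sqrt J\,\|\varphi\|_1+\gamma\max|\varphi|\qquad\forall\varphi\in C_0^\infty(B). \tag{3}$$

Let $\Phi_t$ be the flow of $X_1=\nabla g^1$. The function $g^1$ does not decrease along this flow, and $g^1(\Phi_1x_0)>g^1(x_0)$. For small $B$ we therefore have $\inf_{\Phi_1B}g^1>\sup_Bg^1$, so the sets $\Phi_lB$, $l=0,1,2,\dots$, are pairwise disjoint. They lie in a bounded set. Hence $2|\Phi_lB|\le\gamma$ for some $l$.

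The function $\zeta=\int_0^l\varphi\circ\Phi_{-t}\,dt$ satisfies $\|\zeta\|_1\le C_\gamma\|\varphi\|_1$ and $\varphi=X_1\zeta+\varphi\circ\Phi_{-l}$. Multiplying by $\mu$ and integrating gives (3).

*Step 2. Localization.* Fix $\psi\in C_0^\infty(B)$ with $0\le\psi\le1$, $\psi\not\equiv0$, and put $f=\psi\mu$. Then $\|f\|^2\ge4c_0$, where $c_0>0$ does not depend on $\sigma$. Since $|f|\le2$ and $f$ has total variation at most $Cp_B$,

$$\|f(\cdot+y)-f\|^2\le Cp_B|y|. \tag{4}$$

Let $f_t=\rho_t*f$, where $\rho_t$ is a standard mollifier of radius $t$.

Suppose that $r=\infty$. Take $t=c/p_B$ with $c$ so small that (4) gives $\int ff_t\,dx\ge2c_0$. Apply (3) with $\varphi=\psi f_t$ and $\gamma=c_0/2$. This yields $2c_0\le Cp_B\sqrt J+c_0$, which is (2).

*Step 3. Finite step.* We claim that, for $1\le R\le\Lambda$,

$$\int_{R<|\xi|<\Lambda}|\hat f|^2d\xi\le C\,(J\Lambda^\beta+R^{-2/r}). \tag{5}$$

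If $r=1$, then $e_k=\sum_ic_{ki}X_i$ in $B$ with smooth $c_{ki}$, and

$$\partial_kf=\sum_i\psi c_{ki}\operatorname{div}(\mu X_i)+\mu\sum_iX_i(\psi c_{ki}).$$

The first term is $O(\sqrt J)$ in $H^{-1}$ and the second is $O(1)$ in $L_2$. This gives (5).

Let $r\ge2$. We have

$$X_if_t(x)=\rho_t*[\psi\operatorname{div}(\mu X_i)+\mu X_i\psi](x)+\int f(y)\langle X_i(x)-X_i(y),\nabla\rho_t(x-y)\rangle dy.$$

The last integral is bounded uniformly in $t$, and for small $t$ all terms are supported in $B$. Thus $\|X_if_t\|\le C(\sqrt J/t+1)$. By Lemma 2.1 the same bound holds for $\|f_t\|_{1/r}$. For $\lambda\ge1$ take $t=c/\lambda$, with $c$ so small that $|\hat f_t|\ge|\hat f|/2$ for $|\xi|\le2\lambda$. Then

$$\int_{\lambda<|\xi|<2\lambda}|\hat f|^2d\xi\le C\,(J\lambda^\beta+\lambda^{-2/r}).$$

Since $\beta>0$, summation over $\lambda=2^jR\le\Lambda$ gives (5).

For $|\xi|\le R$ we estimate $\hat f(\xi)$ by (3) with $\varphi=\psi e^{-i\langle x,\xi\rangle}$. For $|\xi|\ge\Lambda$ we average (4) over $|y|<1/\Lambda$ and use Plancherel's theorem. Together with (5) this gives

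$$4c_0\le C_{R,\gamma}J+CR^n\gamma^2+CJ\Lambda^\beta+CR^{-2/r}+Cp_B/\Lambda.$$

Choose first $R$, then $\gamma$, and then $\Lambda=C'p_B$ with $C'\ge R$, so that each of the three terms not containing $J$ is at most $c_0$. We obtain (2).

The bound for $G$ follows at once. Moreover,

$$J(\sigma)+\varepsilon P_B(\sigma)\ge cp_B^{-\beta}+\varepsilon p_B-\varepsilon\ge c\varepsilon^\alpha-\varepsilon, \tag{6}$$

which gives the bound for $E$ because $\alpha<1$.

*Step 4. The grid.* Assume (T), let $\sigma\in\mathcal S_\varepsilon$, and fix $k$. There is an $i$ with $|\langle X_i,e_k\rangle|\ge c$ near $\bar B$. Consider the grid faces normal to $e_k$ which meet $B$ and across which $\sigma$ jumps. Let $N_k$ be their number.

Fix a smooth $\phi\ge0$ supported in $\{|x|<1/2\}$, with $\phi(0)>0$. For the centre $z$ of each of these faces put $\zeta_z(x)=\varepsilon\phi((x-z)/\varepsilon)$. The supports of the $\zeta_z$ are disjoint. Freezing $X_i$ and $\theta$ at $z$, we find for small $\varepsilon$

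$$\Big|\int\mu X_i\zeta_z\,dx\Big|=2|\langle X_i(z),e_k\rangle|\,\varepsilon^n\int_{\{x_k=0\}}\phi+O(\varepsilon^{n+1})\ge c\varepsilon^n.$$

Testing with $\sum_z\pm\zeta_z$, with suitable signs, gives $cN_k\varepsilon^n\le C\sqrt J\,(N_k\varepsilon^n)^{1/2}$. Therefore $\varepsilon P_B(\sigma)\le2\varepsilon^n\sum_kN_k\le CJ$, and (6) gives the bound for $F$. ■

## 3. An abstract upper bound

Assumption 3° is not needed in this section. We use two known results.

LEMMA 3.1 (NAGEL, STEIN, WAINGER, 1985, Chapter 1, §§3–4) *Let $Y_j$ be finitely many smooth vector fields, with positive integer degrees $d_j$, which span $R^n$ at every point. Suppose that each $[Y_j,Y_l]$ is a combination, with smooth coefficients, of the fields of degree at most $d_j+d_l$. Let $B(x,t)$ be the set of points reached from $x$ in unit time along solutions of*

$$\gamma'(s)=\sum_ja_j(s)\,t^{d_j}Y_j(\gamma(s)) \tag{7}$$

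*with measurable $|a_j|<1$. Then, uniformly for $x$ in a compact set and small $t$,*

(i) $|B(x,2t)|\le C|B(x,t)|$;

(ii) *every point of $B(x,t)$ is reached from $x$ in unit time by (7) with constant coefficients $|a_j|\le C$.*

LEMMA 3.2 (WONGKEW, 1993) *Consider a nonzero real polynomial on $R^n$ of degree at most $d$. The points of a cube of side $\delta$ lying within distance $t$ of its zero set have measure at most $C(n,d)\,t\,\delta^{n-1}$.*

THEOREM 3.1 *Assume 1° and 2°, and let $q\ge2$ be an integer not exceeding the step. For every small $\delta$ with $1/\delta$ an integer there exists $\sigma\in\mathcal S$ such that*

$$J(\sigma)\le C\delta^{2q-2},\qquad P(\sigma)\le C\delta^{-q}. \tag{8}$$

*The constant $C$ may depend on $q$.*

The control will be close to $\sigma_0+\operatorname{div}W$, where $W$ varies slowly along the fields $X_i$. There may be no surfaces tangent to these fields. We therefore build $W$ from a maximum of tent functions placed on thin balls.

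PROOF. Put $h=\delta^q$ and $\eta=h/\delta$. Let the list $Y_j$ consist of all commutators of length less than $q$, with degree equal to length, and of $e_1,\dots,e_n$, with degree $q$. Lemma 3.1 applies to this list. Its bracket condition follows from the Jacobi identity if $d_j+d_l<q$, and by expansion in the $e_k$ otherwise.

*Step 1. Transversal directions.* We construct a compact set $\Sigma\supset\partial D$ and a partition of $D\setminus\Sigma$ into open sets $D_1,\dots,D_n$ with two properties. First, $s(x)\equiv\operatorname{dist}(x,\Sigma)$ satisfies

$$s<\delta\ \text{ in }D,\qquad|\{x\in D:s(x)\le t\}|\le Ct/\delta\quad\forall t>0. \tag{9}$$

Second, for every $x\in D_k$ there is $\xi\in R^n$ with

$$\xi_k=1,\qquad\delta^{d_j}|\langle\xi,Y_j(x)\rangle|\le Ch\quad\forall j. \tag{10}$$

Since the list contains the coordinate vectors, (10) includes $|\xi|\le C$.

Divide $D$ into cubes $Q$ of side $\delta$. In a given $Q$ let $\tilde Y_j$ be the Taylor polynomial of degree $q$ of $Y_j$ at the centre, so that $|Y_j-\tilde Y_j|\le C\delta h$. Put

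$$M(x)=h^{-2}\sum_j\delta^{2d_j}\tilde Y_j(x)\tilde Y_j(x)^T\ \ge\ \mathrm{Id}.$$

By the assumption on $q$, for each $x\in Q$ there is a unit vector $\nu$ orthogonal to all $Y_j(x)$ with $d_j<q$. For small $\delta$ we have $\langle M\nu,\nu\rangle\le2$, whence $\operatorname{tr}M^{-1}\ge1/2$. So at each point of $Q$ at least one of the polynomials

$$p_k=\det M\cdot\Big((M^{-1})_{kk}-\frac1{2n}\Big),\qquad k=1,\dots,n,$$

is nonnegative. Their degrees are at most $2qn$.

Let $\Sigma$ be the union, over all $Q$, of $\partial Q$ and of the zero sets in $Q$ of those $p_k$ which do not vanish identically. Lemma 3.2 gives (9). On each component of $Q\setminus\Sigma$ some $p_k$ is nonnegative throughout. We choose one such $k$ and assign the component to $D_k$. There the vector $\xi=M^{-1}e_k/(M^{-1})_{kk}$ satisfies $\xi_k=1$ and $\langle M\xi,\xi\rangle=1/(M^{-1})_{kk}\le2n$. This implies (10).

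*Step 2. Thin balls.* Let $\varrho(x,y)$ be the infimum of those $\Lambda$ for which $y$ is reached from $x$ in unit time by (7) with $t=\delta$ and $|a_j|\le\Lambda$. This is a metric, and $\varrho(x,y)\le|x-y|/h$. Denote its open balls by $U(x,\Lambda)$. For $\Lambda\ge1$ we have $U(x,\Lambda)\subset B(x,\Lambda\delta)$, while $B(x,\delta/4)\subset U(x,1/2)$. Hence, for fixed $\Lambda$ and small $\delta$,

$$|U(x,\Lambda)|\le C_\Lambda|U(x,1/2)|,\qquad x\in D. \tag{11}$$

We claim that there is a constant $L\ge1$ such that

$$z\in D_k,\quad y\in U(z,3),\quad y+te_k\in U(z,3)\qquad\Longrightarrow\qquad|t|\le Lh. \tag{12}$$

Take coefficients $|a_j(s)|\le3$ steering $y$ to $z$. The same coefficients steer $y+te_k$ to a point $z'\in U(z,6)$. The fields $\delta^{d_j}Y_j$ have Lipschitz constants $O(\delta)$, so Gronwall's inequality gives $z'-z=te_k+O(\delta|t|)$.

By Lemma 3.1(ii), $z'$ is reached from $z$ in unit time along an integral curve $\gamma$ of a field $V=\sum_jb_j\delta^{d_j}Y_j$ with constants $|b_j|\le C$. Since $|\gamma''|\le C\delta|\gamma'|$, we get $z'-z=V(z)+O(\delta|V(z)|)$. Therefore $V(z)=te_k+O(\delta|t|)$. Taking the scalar product with the vector $\xi$ from (10) gives $|t|\le Ch+C\delta|t|$, and (12) follows.

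*Step 3. A folded phase function.* For each $k$ we construct a Lipschitz function $w$ and a compact set $\Gamma_k$ such that

$$|\nabla w|\le C,\qquad|X_iw|\le C\eta\quad\text{a.e.},\qquad\mathcal H^{n-1}(\Gamma_k)\le C/h, \tag{13}$$

and such that $\partial_kw$ is locally constant, with values $\pm1$, in $D_k\setminus\Gamma_k$.

We may assume that $D_k$ is nonempty. For notation let $k=n$ and $x=(x',x_n)$. Choose a maximal set $Z\subset D_n$ whose points have mutual $\varrho$-distances at least 1. It is finite, the balls $U(z,1)$, $z\in Z$, cover $D_n$, and the balls $U(z,1/2)$ are disjoint. For $z\in Z$ put $\chi_z=\max\{3-\varrho(z,\cdot),0\}$. By the definition of $\varrho$,

$$|\nabla\chi_z|\le1/h,\qquad|X_i\chi_z|\le1/\delta\quad\text{a.e.} \tag{14}$$

Define

$$a_z(x')=\int\chi_z(x',t)\,dt,\qquad b_z(x')=\frac1{a_z(x')}\int t\,\chi_z(x',t)\,dt,\qquad H_z=L(a_z-h),$$

where $b_z$ is used only if $a_z>0$. By (12), $a_z\le3Lh$, and $|x_n-b_z(x')|\le Lh$ whenever $\chi_z(x)>0$. Consider the compact sets and the continuous functions

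$$T_z=\{x:\ a_z\ge h,\ |x_n-b_z|\le H_z\},\qquad w_z=\begin{cases}H_z-|x_n-b_z|&\text{in }T_z,\\0&\text{elsewhere,}\end{cases}$$

and put $w=\max_zw_z$. We have $T_z\subset U(z,3+L+3L^2)$. If $x\in U(z,1)$, then $\chi_z(x+te_n)\ge2-|t|/h$. Hence $a_z(x')\ge4h$ and $w_z(x)\ge2Lh$. Thus $w>0$ in $D_n$.

On the open neighbourhood $\{a_z>h/2,\ |x_n-b_z|<4L^2h\}$ of $T_z$ we can write

$$a_z=\int_{|t|\le5L^2h}\chi_z(x+te_n)\,dt,\qquad a_z\cdot(b_z-x_n)=\int_{|t|\le5L^2h}t\,\chi_z(x+te_n)\,dt. \tag{15}$$

For these $t$ we have $X_i(x)=X_i(x+te_n)+O(h)$, so (14) gives $|\langle X_i(x),\nabla\chi_z(x+te_n)\rangle|\le C/\delta$. Consequently, the first integral in (15) has gradient $O(1)$ and $X_i$-derivative $O(\eta)$. The second is $O(h^2)$, with gradient $O(h)$ and $X_i$-derivative $O(h\eta)$. Since $a_z>h/2$, on this neighbourhood

$$|\nabla a_z|+|\nabla b_z|\le C,\qquad|X_ia_z|+|X_i(x_n-b_z)|\le C\eta. \tag{16}$$

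This proves the first two bounds in (13) for every $w_z$, and so for $w$.

Let $\Gamma_n$ be the union, over all ordered pairs $z,z'\in Z$ including $z=z'$, of the compact sets

$$\Gamma_{zz'}=\{x\in T_z\cap T_{z'}:\ 2x_n=b_z+b_{z'}+H_z-H_{z'}\}.$$

Let $x\in D_n$. If the maximum $w(x)$ is attained by $z$ and $z'$ with $b_z\le x_n\le b_{z'}$, then $x\in\Gamma_{zz'}$. So for $x\notin\Gamma_n$ the numbers $x_n-b_z$ have the same nonzero sign for all maximizing $z$. Hence $\partial_nw$ is a constant $\pm1$ near $x$.

Each $\Gamma_{zz'}$ is a graph over a subset of $\{a_z\ge h\}$. By (16), Chebyshev's inequality and (11),

$$\mathcal H^{n-1}(\Gamma_{zz'})\le\frac Ch\int\chi_z\,dx\le\frac Ch|U(z,1/2)|.$$

If $T_{z'}$ meets $T_z$, then $\varrho(z,z')\le C$. For fixed $z$ the corresponding balls $U(z',1/2)$ are disjoint subsets of one ball $U(z,C')$. By (11) applied at $z'$, each occupies at least a fixed fraction of it. So the number of such $z'$ is bounded. Finally, the balls $U(z,1/2)$ are disjoint and lie in a fixed bounded set. Summation gives the last bound in (13).

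From now on, $w$ denotes the function on $D\setminus\Sigma$ which in each $D_k$ equals the function constructed for that $k$.

*Step 4. Refinement towards $\Sigma$.* Fix $\kappa\in(0,1)$ with $(1+\kappa)\max|\theta|<1$. Put

$$h_j=2^{-j}h,\qquad\ell_j=3^{-j}\delta,\qquad\eta_j=h_j/\ell_j=(3/2)^j\eta.$$

Let $N$ be the largest index with $\eta_N\le\kappa$. Then $\eta_N>2\kappa/3$. Let $\pi_j(t)$ be the distance from $t$ to the integer multiples of $h_j$. Let $\lambda_j$ be the affine function with $\lambda_j(\ell_j)=h_j$ and $\lambda_j(\ell_{j+1})=h_j/2$. Define

$$K(t,s)=\begin{cases}\min\{\pi_j(t),\ \lambda_j(s)-\pi_j(t)\},&\ell_{j+1}\le s\le\ell_j,\ \ 0\le j<N,\\[2pt] \pi_N(t)\,(s-\ell_{N+1})/(\ell_N-\ell_{N+1}),&\ell_{N+1}\le s\le\ell_N,\\[2pt] 0,&s\le\ell_{N+1}.\end{cases}$$

The function $K$ is continuous, because $\min\{\pi_j,h_j/2-\pi_j\}=\pi_{j+1}$. It satisfies $0\le K\le h$ and $|K_t|\le1$, with $|K_t|=1$ a.e. for $s>\ell_N$. In the $j$-th strip $|K_s|\le\eta_j\le\kappa$. For $s>\ell_{N+1}$ the sign of $K_t$ is locally constant and nonzero outside the segments

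$$t\equiv\gamma(s)\pmod{h_j},\qquad\ell_{j+1}\le s\le\ell_j,\qquad\gamma\in\{0,\ h_j/2,\ \pm\lambda_j/2\},\quad j\le N. \tag{17}$$

Let $S_j=\{x\in D:\ell_{j+1}\le s(x)\le\ell_j\}$. By (9), $|S_j|\le C3^{-j}$. For $\omega\in(0,h)$ let $\Gamma(\omega)$ be the compact set of $x\in D$ for which $(w(x)+\omega,s(x))$ lies on one of the segments (17). By the coarea formula,

$$\frac1h\int_0^h\mathcal H^{n-1}(\Gamma(\omega))\,d\omega\le\sum_{j\le N}\sum_\gamma\frac1{h_j}\int_{S_j}|\nabla(w-\gamma(s))|\,dx\le\frac Ch\sum_j\Big(\frac23\Big)^j.$$

Fix $\omega$ with $\mathcal H^{n-1}(\Gamma(\omega))\le C/h$. The coarea formula also provides $s_*\in(\ell_{N+1},\ell_N)$ with $\mathcal H^{n-1}(D\cap\{s=s_*\})\le C/\delta$. In $D$ put

$$v=K(w+\omega,s),\qquad\tau=\begin{cases}\operatorname{sign}K_t(w+\omega,s)\cdot\partial_kw&\text{in }D_k\cap\{s>s_*\},\\1&\text{where }s\le s_*.\end{cases}$$

The function $v$ vanishes near $\Sigma$. Extended by zero, it is Lipschitz on $R^n$ with constant $C$. The function $\tau$ is locally constant, with values $\pm1$, outside the relatively closed set

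$$\Gamma=D\cap\big(\Gamma_1\cup\dots\cup\Gamma_n\cup\Gamma(\omega)\cup\{s=s_*\}\big),\qquad\mathcal H^{n-1}(\Gamma)\le C/h.$$

Define a.e. in $D$ the majorant $R=\eta_j$ in $S_j$ for $j<N$, and $R=1$ where $s<\ell_N$. The set $\Gamma$ and the level sets of $s$ have measure zero, so the chain rule and (13) give, a.e. in $D_k$,

$$0\le v\le h\le R,\qquad|\partial_kv|\le1+\kappa,\qquad|\partial_kv-\tau|+|X_iv|\le CR. \tag{18}$$

By (9) and the inequality $\eta_N>2\kappa/3$,

$$\int_DR^2dx\le C\sum_{j\le N}\eta_j^23^{-j}\le C\eta^2\sum_j\Big(\frac34\Big)^j\le C\eta^2. \tag{19}$$

*Step 5. The volume fraction.* Let $\Psi_k(x)=x+\theta(x)v(x)e_k$ in $D_k$, and $\Psi_k(x)=x$ elsewhere. This Lipschitz map changes only the $k$-th coordinate. The derivative of that coordinate with respect to $x_k$ is at least $1-(1+\kappa)\max|\theta|-Ch\ge c$. Hence $\Psi_k$ is a bi-Lipschitz bijection of $R^n$, with constants independent of $\delta$, and it maps $D_k$ onto itself. The composition $\Psi=\Psi_1\circ\dots\circ\Psi_n$ is also uniformly bi-Lipschitz, and it equals $\Psi_k$ in $D_k$. Put

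$$\sigma=\tau\circ\Psi^{-1}\ \text{ in }D,\qquad\tilde v=((1-\theta^2)v)\circ\Psi^{-1},\qquad W=\tilde v\,e_k\ \text{ in }D_k,$$

with $\sigma$ and $W$ equal to zero elsewhere. Then $W$ is Lipschitz with compact support in $D$. The control $\sigma\in\mathcal S$ is locally constant in $D$ outside the relatively closed set $\Psi(\Gamma)$. The perimeter of an open set does not exceed the $\mathcal H^{n-1}$-measure of its boundary (Ambrosio, Fusco, Pallara, 2000, Proposition 3.62). Therefore $P(\sigma)\le C/h$.

Differentiate the identity $\tilde v\circ\Psi=(1-\theta^2)v$ in $D_k$. Using (18) and $\tau^2=1$, we obtain

$$(\partial_k\tilde v)\circ\Psi=\frac{\partial_k((1-\theta^2)v)}{1+\partial_k(\theta v)}=\frac{(1-\theta^2)\tau}{1+\theta\tau}+O(R)=\tau-\theta+O(R)=(\sigma-\theta)\circ\Psi+O(R).$$

Let a prime now denote the Jacobian matrix. We have $\Psi'X_i=X_i+(X_i(\theta v))e_k=X_i\circ\Psi+O(R)$. Since $|\nabla\tilde v|\le C$,

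$$(X_i\tilde v)\circ\Psi=X_i((1-\theta^2)v)+O(R)=O(R).$$

By (19) and a change of variables,

$$\|\sigma-\sigma_0-\operatorname{div}W\|+\|W\|+\sum_i\|W'X_i\|\le C\eta. \tag{20}$$

*Step 6. The cost.* Let $X$ be one of the $X_i$. The matrix $WX^T-XW^T$ is antisymmetric, so its double divergence vanishes. In the sense of distributions this reads

$$\operatorname{div}\big((\operatorname{div}W)X\big)=\operatorname{div}\big(W'X+(\operatorname{div}X)W-X'W\big).$$

By (20), $\operatorname{div}((\sigma-\sigma_0)X)$ is therefore the divergence of a field of $L_2$-norm at most $C\eta$. Thus $J(\sigma)\le C\eta^2$, and (8) is proved. ■

COROLLARY 3.1 *Under the assumptions of Theorem 3.1, for large $p$ and small $\varepsilon$,*

$$G(p)\le Cp^{-\beta(q)},\qquad E(\varepsilon)+F(\varepsilon)\le C\varepsilon^{\alpha(q)}.$$

PROOF. For $G$ use (8) with a suitable $\delta\asymp p^{-1/q}$, and for $E$ with $\delta\asymp\varepsilon^{1/(3q-2)}$. For $F$, replace the latter control $\sigma$ on each grid cube by a value it takes on at least half of that cube. This gives $\sigma_\varepsilon\in\mathcal S_\varepsilon$. By the Poincaré inequality on the cubes, $\|\sigma-\sigma_\varepsilon\|^2\le C\varepsilon P(\sigma)$. Hence $J(\sigma_\varepsilon)\le C(J(\sigma)+\varepsilon P(\sigma))$. ■

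## 4. Control problems for elliptic systems and parabolic equations

Let $\Omega\supset\bar D$ be a bounded Lipschitz domain. Let $g=(g^1,\dots,g^m)\in H_0^1(\Omega)^m$ and $\theta$ be $C^\infty$ in a neighbourhood of $\bar D$, with $|\theta|<1$ on $\bar D$. Define $\sigma_0$ as before. The problem is

$$I(\sigma)=\int_\Omega\sum_{i=1}^m|\nabla u^i-\nabla g^i|^2dx\to\min,\qquad\sigma\in\mathcal S,\quad u\in H_0^1(\Omega)^m, \tag{21}$$

$$\operatorname{div}(2+\sigma)\nabla u^i=f^i\equiv\operatorname{div}(2+\sigma_0)\nabla g^i\ \text{ in }\Omega,\qquad i=1,\dots,m. \tag{22}$$

Convexification replaces $\mathcal S$ by its convex hull. The convexified price is zero, because $\sigma_0$ is a uniform limit of elements of this hull. In this section $G,E,F$ are defined with $I$ in place of $J$, so they are gaps to the convexified price.

THEOREM 4.1 *Let $r$ be the step of the fields $\nabla g^1,\dots,\nabla g^m$ in $D$.*

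(i) *If $r<\infty$, then for large $p$ and small $\varepsilon$*

$$G(p)\asymp p^{-(2-2/r)},\qquad E(\varepsilon)\asymp F(\varepsilon)\asymp\varepsilon^{(2r-2)/(3r-2)}.$$

(ii) *If $r=\infty$ and $g$ is not constant in $D$, then $c\varepsilon^{2/3}\le E(\varepsilon)\le C_a\varepsilon^a$ for every $a<2/3$ and small $\varepsilon$. The upper bound also holds for $F$, and so does the lower bound under condition (T).*

PROOF. Multiplying $g$ and $\theta$ by a suitable cut-off function equal to 1 near $\bar D$, we obtain data satisfying 1°–3°. Put $\mu=\sigma-\sigma_0$ and $v=u-g$. Then

$$\int_\Omega(2+\sigma)\langle\nabla v^i,\nabla\zeta\rangle dx=-\int_D\mu\,X_i\zeta\,dx\qquad\forall\zeta\in H_0^1(\Omega).$$

The choice $\zeta=v^i$ and the Poincaré inequality give $I\le CJ$. Next take $\zeta=\phi\varphi$, where $\varphi\in H^1(R^n)$ is arbitrary and $\phi\in C_0^\infty(\Omega)$ equals 1 near $\bar D$. This gives $J\le CI$. So $I\asymp J$, and the lower bounds follow from Theorem 2.1.

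For $r=1$ the upper bounds follow by taking $\sigma=1$ in $D$. For $2\le r<\infty$ apply Corollary 3.1 with $q=r$. For $r=\infty$ apply it with arbitrarily large $q$. ■

REMARK 4.1 Part (ii) identifies the exponent only. An upper bound $C\varepsilon^{2/3}$ is not asserted there.

For generic targets the rate depends only on $m$ and $n$. For $m\ge2$ let $r_*(m,n)$ be the least $r$ for which the free nilpotent Lie algebra of step $r$ with $m$ generators has dimension at least $n$.

COROLLARY 4.1 *Let $m\ge2$. For every $g$ and $\theta$ as above, $E(\varepsilon)+F(\varepsilon)\le C\varepsilon^{\alpha(r_*)}$. If the restriction of $g$ to $\bar D$ belongs to a certain open dense subset of $C^\infty(\bar D)^m$, then $E(\varepsilon)\asymp F(\varepsilon)\asymp\varepsilon^{\alpha(r_*)}$.*

PROOF. Counting commutators shows that always $r\ge r_*$. This gives the upper bound.

For the second statement it suffices to find one polynomial $g_*$ whose commutators of length at most $r_*$ span $R^n$ at some point. Indeed, translate this point to $x_0\in D$. A determinant of $n$ such commutators at $x_0$ is then a nonzero polynomial in finitely many derivatives of $g$ at $x_0$. So it is nonzero on an open dense set of $g$.

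If $m\ge n$, take $g_*^i=x_i$ for $i\le n$ and $g_*^i=0$ otherwise. If $m<n$, factor the free nilpotent algebra of step $r_*$ by a subspace of its last layer, so as to obtain a stratified algebra of dimension $n$. Use exponential coordinates adapted to the layers, and give $x_k$ the number $\omega_k$ of its layer as weight. The left-invariant generators are $\hat X_i=\sum_kp_{ik}e_k$, where the polynomial $p_{ik}$ is homogeneous of weighted degree $\omega_k-1$. Put $g_*^i=\sum_kx_kp_{ik}$. Then

$$\partial_lg_*^i=p_{il}+\sum_kx_k\partial_lp_{ik}.$$

A nonzero term of the last sum has $\omega_k>\omega_l$, so its weighted degree $2\omega_k-1-\omega_l$ exceeds $\omega_l-1$. Pull $\nabla g_*^i$ back by the dilation $x_k\mapsto t^{\omega_k}x_k$ and multiply by $t$. As $t\to0$, the resulting polynomial fields converge to $\hat X_i$ coefficient by coefficient. Hence their commutators of length at most $r_*$ span $R^n$ at the origin for small $t$. The same is then true for the fields $\nabla g_*^i$. ■

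The condition $r_*=1$ is exactly the condition $m\ge n$ of Raitums (1994). The next range is $m<n\le m(m+1)/2$, with generic rate $\varepsilon^{1/2}$. For $m=2$ the generic exponent is $1/2$ if $n=3$, is $4/7$ if $n=4,5$, and is $3/5$ if $n=6,7,8$.

EXAMPLE 4.1. Let $m=2$, $\theta=0$, and near $\bar D$ let

$$g^1=x_1,\qquad g^2=x_2+x_1x_3+x_1^2x_4+\dots+x_1^{n-2}x_n.$$

Then $\nabla g^1=e_1$ and $\nabla g^2=Y+(\partial_1g^2)e_1$, where $Y=\sum_{j\ge2}x_1^{j-2}e_j$. By the Leibniz rule, the span of the commutators of length at most $l$ does not change if $\nabla g^2$ is replaced by $Y$. This span is generated by $e_1,Y,\partial_1Y,\dots,\partial_1^{l-1}Y$. For $l\le n-1$ it has dimension $l+1$ at every point. Hence $r=n-1$ and

$$E(\varepsilon)\asymp F(\varepsilon)\asymp\varepsilon^{(2n-4)/(3n-5)}.$$

So every exponent of Theorem 4.1(i) occurs. For $n=2$ this is Example 3.1 of Raitums (1994), with a square as the design region.

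EXAMPLE 4.2. Let $n=3$, $m=2$, $\theta=0$, and let $g=(x_1,\ x_2+\lambda x_1x_3)$ near $\bar D$. Both components are harmonic there, and $[\nabla g^1,\nabla g^2]=\lambda e_3$. The problem is relaxable for every $\lambda$. For $\lambda=0$ we have $r=\infty$, and $\log E(\varepsilon)/\log\varepsilon\to2/3$. For every $\lambda\ne0$ we have $r=2$, and $E(\varepsilon)\asymp F(\varepsilon)\asymp\varepsilon^{1/2}$. Thus an arbitrarily small smooth change of the target destroys the Kohn–Müller exponent.

EXAMPLE 4.3. The same rates hold for one parabolic equation with controls independent of time, as in Example 3.3 of Raitums (1994). Given $g$ and $\theta$ as above, put $\bar u(t,x)=\sum_{i=1}^mt^ig^i(x)$. Consider

$$I(\sigma)=\int_0^1\!\!\int_\Omega|\nabla u-\nabla\bar u|^2dx\,dt\to\min,\qquad\sigma\in\mathcal S,$$

$$u_t-\operatorname{div}(2+\sigma)\nabla u=\bar u_t-\operatorname{div}(2+\sigma_0)\nabla\bar u\ \text{ in }(0,1)\times\Omega,$$

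with zero initial and boundary values. The difference $v=u-\bar u$ satisfies

$$v_t-\operatorname{div}(2+\sigma)\nabla v=\sum_it^i\operatorname{div}((\sigma-\sigma_0)\nabla g^i),\qquad v|_{t=0}=0.$$

The energy inequality gives $I\le CJ$. For the converse we use biorthogonal test functions, as Raitums does. Choose $\phi_i\in C_0^\infty(0,1)$ with $\int_0^1t^j\phi_i\,dt=\delta_{ij}$ for $1\le i,j\le m$, and test with $\phi_i(t)\zeta(x)$. Integration by parts in $t$ and the Poincaré inequality give

$$\Big|\int_D(\sigma-\sigma_0)X_i\zeta\,dx\Big|\le C\sqrt{I(\sigma)}\,\|\nabla\zeta\|\qquad\forall\zeta\in H_0^1(\Omega).$$

So again $I\asymp J$, and Theorem 4.1 holds for this problem without change. In particular, let $n=3$, $\theta=0$ and $\bar u=tx_1+t^2(x_2+x_1x_3)$ near $\bar D$. This scalar problem is relaxable, but the best control on a grid of size $\varepsilon$ misses the convexified price by a quantity of exact order $\varepsilon^{1/2}$.
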